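# A Short Proof of the Error Upper Bound for Distributed Location Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $m$ machines holds one sample from a distribution of known shape and scale $\sigma$. Jin [5] showed, under regularity conditions on the distribution, that one round of $O(m+\log^2(m/\sigma))$ bits suffices to estimate its location with mean squared error $O(\sigma^2/m)$. We give a short proof that needs none of the regularity conditions. Each machine rounds the cosine and the sine of its sample to one bit each. The resulting angle estimates the location modulo $2\pi$, and a coarse median selects the period. The analysis consists of one inequality in the plane, one union bound and one variance computation.

## 1 Problem Setup

When a dataset is divided among many machines, one would like to estimate its parameters accurately while moving only a few bits from each machine. We study this question for one-shot protocols in the coordinator model. Each machine sends one message, computed from its own data and private coins, and the coordinator then outputs an estimate.

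Machine $j\in\{1,\dots,m\}$ holds
$$X_j=\theta+\sigma Z_j,$$
where the $Z_j$ are independent copies of a real random variable $Z$ with a fixed, known distribution. The scale $\sigma>0$ is known, and the location $\theta$ is an unknown point of a known interval $[-U,U]$. As in [5], asymptotic statements refer to the range
$$U\le \mathrm{poly}(m),\qquad m/\sigma\ge m^c\ \text{ for some constant } c>0,\qquad \log(m/\sigma)=o(m),\tag{1}$$
and their constants may depend on the distribution of $Z$ and on the constants in (1).

The main result of [5] (Theorem 5.2 and Corollary 5.1, with the bit count of its Section 4) is a one-shot protocol that uses $O(m+\log^2(m/\sigma))$ bits and achieves
$$\mathbb E\big[|\hat\theta-\theta|^2\big]=O(\sigma^2/m).$$
It assumes the conditions on $Z$ listed in Section 3. We prove this result for every distribution of $Z$, using a simpler protocol. The protocol is in Section 4 and the proof is in Sections 5.1 and 5.2. They use no result from the cited papers.

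## 2 Existing Literature

Braverman et al. [1] treat the Gaussian case. A few machines send many bits, whose median locates $\theta$ roughly, and the others send randomized roundings of a periodic function of their samples. Jin [5] extends this design to other distributions, and we keep it too. Duchi et al. [3] had used randomized rounding for distributions of bounded support. Cai and Wei [2] determine the Gaussian minimax rate for every communication budget, using Gray codes and two shifted square waves. In [1], [2] and [5], the coordinator selects a statistic whose expectation is monotone near $\theta$ and then inverts that expectation.

Tepedelenlioğlu and Narasimhamurthy [9] estimate a location from the argument of $\sum_j e^{i\omega X_j}$, and our choice of statistic is theirs. They consider analog transmission and symmetric noise, and prove consistency and asymptotic normality. Their frequency $\omega$ must be so small that one period covers the whole parameter range. For standard Cauchy noise the asymptotic variance is then at least $1/\omega$ [9, eq. (18)], which grows with $U$, so their result does not give Jin's bound.

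Miao [8] and Lau and Scarlett [7] give optimal non-adaptive one-bit protocols for the mean of an *unknown* distribution. Their constructions use public coins and many scales. They assume a finite moment of order greater than one, which excludes the Cauchy distribution, the main example in [5].

Reading an angle from coins biased by its cosine and sine, and resolving its period with a coarser estimate, is familiar from Kitaev's phase estimation [6]. The union bound for the median is folklore. Our contribution is to combine these known ingredients into a short proof of Jin's theorem.

## 3 Jin's Estimation Protocol

We recall the earlier protocol for comparison. Rescale so that $\sigma=1$, write $\{x\}$ for the fractional part of $x$, and let $h(x)=\mathbb E[\{x+Z\}]$. Jin assumes that $0$ is the unique median of $Z$, that $Z$ has a density whose periodization converges, and that $h'$ has finitely many zeros in a period. The protocol has constants $\alpha,m_1,m_2>0$ and a finite set of shifts, and it requires $m\ge\alpha^{-2}$.

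1. The first $r=O(\log(m/\sigma))$ machines send truncated samples, whose median is $\gamma$. For each shift $\tau$, every other machine sends a bit with mean $\{X_j+\tau\}$.
2. From $\gamma$, the coordinator selects a shift for which $g(x)=h(x+\tau)$ satisfies
$$m_1\le |g'|\le m_2\quad\text{on } I=(\gamma-\alpha,\gamma+\alpha).\tag{2}$$
Let $B$ be the average of the bits for this shift. The output is a point $x\in I$, on a grid of spacing $1/\sqrt m$, with $|g(x)-B|\le m_2/\sqrt m$. If there is no such point, the output is $\gamma$.

The derivative of a real periodic function must vanish somewhere. This is why [5] has to compute $h'$, cover its zeros by suitably spaced intervals, and design shifts that avoid them. In contrast,
$$\mathbb E\big[e^{i(\theta+Z)}\big]=e^{i\theta}\,\mathbb E\big[e^{iZ}\big]$$
moves around a circle at constant speed, whatever the distribution of $Z$. With this statistic no shifts are needed, and a formula replaces the grid search.

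## 4 Phase Estimation Protocol

Choose $s>0$ with $\Pr[|Z|>s]\le 1/64$. Every distribution has such an $s$. Let
$$L=\Big\lceil \frac{U}{s\sigma}\Big\rceil,\qquad r=\Big\lceil\log_2\big((2L+\pi)\sqrt m\big)\Big\rceil .$$
Our only assumption is $r\le m$.

Divide $X_j$ and $\theta$ by $s\sigma$, divide $Z$ and $Z_j$ by $s$, and keep the same names. Then
$$X_j=\theta+Z_j,\qquad |\theta|\le L,\qquad \Pr[|Z|>1]\le\tfrac1{64}.$$
The known number $\varphi=\mathbb E[e^{iZ}]$ satisfies
$$|\varphi|\ge\mathbb E[\cos Z]\ge\tfrac{63}{64}\cos 1-\tfrac1{64}>\tfrac12,\tag{3}$$
because $\cos 1>0.54$.

Below, the median of $r$ numbers is the $\lceil r/2\rceil$-th smallest. The argument $\operatorname{Arg}$ takes values in $(-\pi,\pi]$, and $\operatorname{Arg}0=0$.

> **Algorithm: Machines**
>
> 1. Each machine $j\le r$ sends the integer $N_j\in[-L,L]$ nearest to $X_j$.
> 2. Each machine $j\le m$ sends two random signs $C_j,S_j\in\{-1,1\}$, which equal $1$ with probabilities $\frac{1+\cos X_j}{2}$ and $\frac{1+\sin X_j}{2}$ respectively.

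> **Algorithm: Coordinator**
>
> 1. $\gamma\leftarrow$ the median of $N_1,\dots,N_r$.
> 2. $V\leftarrow\frac1{m\varphi}\sum_{j=1}^m(C_j+iS_j)$.
> 3. Return $\hat\theta=\gamma+\operatorname{Arg}(e^{-i\gamma}V)$.

Each $N_j$ has $2L+1\le 2^r$ possible values, so at most $2m+r^2$ bits are sent.

## 5 Algorithm Analysis

We first show that a rough estimate $\gamma$ makes $\hat\theta$ as accurate as $V$, up to a constant, and then bound the error of each. We work in the rescaled units until Corollary 5.1.

### 5.1 Recovering the Angle

**Lemma 5.1.** *Let $\theta,\gamma\in\mathbb R$, $V\in\mathbb C$ and $\hat\theta=\gamma+\operatorname{Arg}(e^{-i\gamma}V)$. If $|\gamma-\theta|\le 3/2$, then*
$$|\hat\theta-\theta|\le 5\,|V-e^{i\theta}|.$$

*Proof.* Let $\delta=\hat\theta-\theta$, so that $|\delta|\le\pi+3/2<3\pi/2<5$. Since $V=|V|e^{i\hat\theta}$,
$$|V-e^{i\theta}|^2=(|V|-\cos\delta)^2+\sin^2\delta .$$
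If $|\delta|\le\pi/2$, this is at least $\sin^2\delta\ge(2\delta/\pi)^2$. Otherwise $\cos\delta\le0$, and it is at least $\cos^2\delta+\sin^2\delta=1$. In both cases it is at least $(\delta/5)^2$. ∎

### 5.2 Mean Squared Error Derivation

**Lemma 5.2.** $\Pr\big[|\gamma-\theta|>3/2\big]\le4^{-r}$.

*Proof.* If $|Z_j|\le1$, then $|N_j-\theta|\le3/2$: clipping $X_j$ to $[-L,L]$ does not increase its distance from $\theta$, and rounding adds at most $1/2$. So $|\gamma-\theta|>3/2$ requires a set of $\lceil r/2\rceil$ indices $j\le r$ that all have $|Z_j|>1$. There are at most $2^r$ possible sets, so the probability is at most $2^r\,64^{-r/2}=4^{-r}$. ∎

**Theorem 5.1.** *For every $\theta\in[-L,L]$, we have $\mathbb E\big[|\hat\theta-\theta|^2\big]\le176/m$.*

*Proof.* The variables $(C_j+iS_j)/\varphi$ are independent. Each has mean $\mathbb E[e^{iX_j}]/\varphi=e^{i\theta}$ and squared modulus $2/|\varphi|^2$. By (3), their average $V$ satisfies
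$$\mathbb E\big[|V-e^{i\theta}|^2\big]=\frac{2/|\varphi|^2-1}{m}\le\frac7m .$$
When $|\gamma-\theta|\le3/2$, apply Lemma 5.1. Otherwise use $|\hat\theta-\theta|\le2L+\pi$, which always holds. By Lemma 5.2 and the choice of $r$,
$$\mathbb E\big[|\hat\theta-\theta|^2\big]\le25\,\mathbb E\big[|V-e^{i\theta}|^2\big]+(2L+\pi)^2\,4^{-r}\le\frac{175}m+\frac1m.\qquad∎$$

**Corollary 5.1 (Jin's theorem, for every distribution).** *In the range (1), there is a one-shot protocol that uses $O(m+\log^2(m/\sigma))$ bits and, in the original units, has mean squared error $O(\sigma^2/m)$ uniformly over $|\theta|\le U$.*

*Proof.* By (1), each of $m$, $U$ and $1/\sigma$ is at most polynomial in $m/\sigma$. Hence $r=O(\log(m/\sigma))=o(m)$. This gives the bit count, and it gives $r\le m$ for all large $m$. Multiplying the output by $s\sigma$ yields mean squared error at most $176s^2\sigma^2/m$. ∎

This completes the proof of the main result.

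### 5.3 Several Samples and Dimensions

Jin remarks that, for particular distributions, his result should extend to $n$ samples per machine and to $d$ dimensions. Our lemmas give this extension for all distributions.

**Corollary 5.2.** *Let each machine hold $n$ independent samples of $\theta+\sigma Z\in\mathbb R^d$, where $\|\theta\|_\infty\le U$. Suppose that each coordinate of $Z$ exceeds $s$ in absolute value with probability at most $1/64$. Define $r$ as in Section 4, with $80s/\sqrt n$ in place of $s$. If $r\le m$, there is a one-shot protocol that uses at most $d(2m+r^2)$ bits and achieves*
$$\mathbb E\big[\|\hat\theta-\theta\|_2^2\big]\le 176\cdot80^2\cdot\frac{d\,s^2\sigma^2}{mn}.$$

*Proof.* Squared errors add over coordinates, so we may take $d=1$. Rescale by $s\sigma$ as in Section 4. It suffices for each machine to compute a statistic $T$ such that $T-\theta$ has a known distribution, not depending on $\theta$, with $\Pr[|T-\theta|>80/\sqrt n]\le1/64$. The machines then run the protocol on these statistics.

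If $n<4$, let $T$ be the first sample. Otherwise let $\gamma_0$ be the median of the machine's samples $X^{(1)},\dots,X^{(n)}$, and put
$$V_0=\frac1{n\varphi}\sum_{k=1}^n e^{iX^{(k)}},\qquad T=\gamma_0+\operatorname{Arg}(e^{-i\gamma_0}V_0).$$
Translating the samples translates $T$ by the same amount, so the distribution of $T-\theta$ is determined by that of $Z$.

The union bound of Lemma 5.2 gives $\Pr[|\gamma_0-\theta|>1]\le4^{-n}\le1/256$. The variable $V_0$ has mean $e^{i\theta}$ and variance $(|\varphi|^{-2}-1)/n\le3/n$, so Chebyshev's inequality gives $\Pr[|V_0-e^{i\theta}|>16/\sqrt n]\le3/256$. Outside these two events, Lemma 5.1 gives $|T-\theta|\le80/\sqrt n$. ∎

## 6 Cauchy Distribution Analysis

For the Cauchy distribution, [5] verifies its hypotheses by a computer evaluation of a sum with 20,001 terms. Here we only need to choose $s$. For standard Cauchy $Z$,
$$\Pr[|Z|>s]=\frac2\pi\arctan\frac1s\le\frac2{\pi s},$$
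so $s=41$ works. The mean squared error is therefore at most $176\cdot41^2\,\sigma^2/m$. We have not optimized the constants.

For this and every other symmetric distribution, $\varphi$ is real, and it is positive by (3). Dividing by $\varphi$ then leaves the argument unchanged, so the protocol needs no information about the distribution beyond $s\sigma$.

## Appendix

### A Direct Analysis of Jin's Estimator

Corollary 5.1 does not use this appendix. For readers interested in the particular estimator of Section 3, we show that one pointwise inequality replaces Lemmas 5.3–5.5 of [5].

We use the notation of Section 3, with $L=\lceil U/\sigma\rceil$. As in Jin's analysis, $r=\lceil a\log(m/\sigma)\rceil$ for a large constant $a$. We take truncation to mean clipping to $[-L,L]$ and then rounding, within that interval, with error at most $\alpha/4$.

**Proposition A.1.** *In the range (1), for any choice of shifts satisfying (2), the estimator of Section 3 has $\mathbb E[|\hat\theta-\theta|^2]=O(1/m)$.*

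*Proof.* We claim that $|\gamma-\theta|\le\alpha/2$ implies
$$m_1|\hat\theta-\theta|\le |B-g(\theta)|+m_2/\sqrt m.\tag{4}$$
If the search succeeds, (4) follows from $m_1|\hat\theta-\theta|\le|g(\hat\theta)-g(\theta)|$ and the triangle inequality. Suppose it fails, so that $\hat\theta=\gamma$. Every point of $I$ is within $1/\sqrt m$ of a grid point in $I$, so (2) forces $B\notin g(I)$. Also by (2), $g(I)$ contains the open interval of radius $m_1\alpha/2$ about $g(\theta)$. Hence $|B-g(\theta)|\ge m_1\alpha/2\ge m_1|\hat\theta-\theta|$, which proves (4).

Given $\gamma$, the variable $B$ is an average of $m-r$ independent bits with mean $g(\theta)$. The right side of (4) therefore has second moment $O(1/m)$.

Since $0$ is the unique median, $\Pr[Z>\alpha/4]$ and $\Pr[Z<-\alpha/4]$ are both at most $1/2-\beta$ for some $\beta>0$. Hoeffding's inequality [4] says that an average of $r$ independent bits exceeds its mean by at least $\beta$ with probability at most $e^{-2r\beta^2}$. Thus $\Pr[|\gamma-\theta|>\alpha/2]\le2e^{-2r\beta^2}$. This event contributes at most $2(2L+\alpha)^2e^{-2r\beta^2}$ to the mean squared error, which is $O(1/m)$ by (1) when $a$ is large. ∎
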